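# Qualitative Numerical Planning with Linear Effects and Tests: Reductions and Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative numerical problems (QNPs) are planning problems over non-negative variables that actions raise or lower by unknown amounts, and that can be tested only for zero. Bonet and Geffner showed that QNPs and fully observable non-deterministic (FOND) problems reduce to each other in polynomial time. The variables of a QNP, however, are unrelated: no action can move an amount from one variable to another, and no condition can compare two of them. In this work we extend the equivalence to problems that can do both. We allow effects that change two variables by the same unknown amount, each up or down, and tests that compare two variables, provided that no variable takes part in both. With finite-state controllers as solutions, these problems reduce in polynomial time to QNPs and to FOND problems, so plan existence remains EXP-complete. We also classify all extensions of QNPs that are obtained by fixing the magnitudes of the coefficients in homogeneous linear effects and tests, leaving their signs free. Plan existence becomes undecidable once such an extension admits three variables in an effect or test, two unequal magnitudes, or unrestricted use of both two-variable effects and comparisons.

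## 1. Introduction

A qualitative numerical problem (QNP) describes infinitely many planning instances at once, by means of numerical variables whose initial values and changes are left unspecified (Srivastava, Zilberstein, Immerman, & Geffner, 2011). Planning with numbers is undecidable in general (Helmert, 2002), but QNPs are decidable, and they serve as abstractions in generalized planning (Bonet & Geffner, 2018). The central result about them is due to Bonet and Geffner (2020): QNPs and fully observable non-deterministic (FOND) problems reduce to each other in polynomial time.

In a QNP each variable changes independently of the others. An action that moves objects from one pile to another must be written as a decrement and an unrelated increment, and the fact that objects are conserved is lost. A condition such as "this pile is higher than that one" cannot be written at all. Correct plans whose termination depends on such facts are then rejected.

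In this work we ask how much of this information can be restored without losing the reduction to FOND planning. We consider *linear* QNPs, where an effect adds an unknown positive multiple of a given integer vector to the variables, and a test reveals the sign of a homogeneous linear form. Solutions are finite-state controllers. A linear QNP is *tame* if each effect and test involves at most two variables, all coefficients are $\pm1$, and no variable occurs both in a two-variable effect and in a two-variable test. Every QNP is tame.

Our main result is that tame problems reduce in polynomial time to QNPs, and hence to FOND problems (Theorem 15). The termination criterion for QNPs does not carry over to them. In a tame problem, the outcomes that are possible at a step depend on the history, a loop may terminate although each of its variables is increased in it, and solutions may need memory. We show in addition that dropping any of the three conditions makes plan existence undecidable. This gives a complete classification of the languages that fix the magnitudes of the coefficients and leave their signs free (Theorem 17).

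The paper is organized as follows. We first recall FOND planning and QNPs, and define linear QNPs. We then characterize the termination of loops, build a monitor that checks it, and show that the monitor is small for tame problems. Two reductions follow: from tame problems into FOND problems, and from counter machines into the remaining languages. We end with variations and related work.

## 2. FOND Planning and QNPs

A FOND problem is a STRIPS problem whose actions may have several outcomes. A policy is a *strong cyclic solution* if it can reach the goal from every state that it can reach. Deciding whether such a policy exists is EXP-complete (Rintanen, 2004).

A QNP adds to STRIPS non-negative variables $X$, literals $X=0$ and $X>0$, and effects $X{\uparrow}$ and $X{\downarrow}$, the latter with precondition $X>0$. A *boolean path* records the actions applied and the literals that hold, where $X{\uparrow}$ yields $X>0$ and $X{\downarrow}$ yields either literal. An infinite path is *terminating* if some variable is decremented infinitely often and incremented finitely often.

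The boolean paths followed by numerical trajectories whose changes are bounded away from zero are exactly the finite paths and the non-terminating infinite ones. A controller therefore solves a QNP iff it never gets stuck before the goal and all its infinite goal-free paths are terminating (Srivastava et al., 2011; Bonet & Geffner, 2020).

**Theorem 1** (Bonet & Geffner, 2020). *A QNP can be mapped in polynomial time into a FOND problem that has a strong cyclic solution if the QNP has a memoryless solution. Each strong cyclic solution of that problem yields a finite-state controller that solves the QNP. Conversely, a FOND problem can be mapped in polynomial time into a QNP that has a memoryless solution iff the FOND problem has a strong cyclic one.*

Termination is a Rabin condition, and the player with a Rabin objective needs no memory (Klarlund, 1994). Hence a QNP that is solved by a finite-state controller also has a memoryless solution.

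## 3. Linear Qualitative Numerical Problems

### 3.1 Linear QNPs: Syntax

We write integer vectors indexed by variables as formal sums, such as $-X+Y$.

**Definition 2.** *A linear QNP is a tuple $Q=\langle F,V,C,I,O,G\rangle$ where:*

- *$F$ and $V$ are finite sets of propositional and numerical variables.*
- *$C$ is a finite set of non-zero vectors in $\mathbb Z^V$, the tests, that includes each $X\in V$. The literals are the $F$-literals and $c<0$, $c=0$, $c>0$ for $c\in C$.*
- *$I$ is a satisfiable set of literals that fixes every proposition and the sign of every test, and $G$ is a set of literals.*
- *Each action $a\in O$ has a set $Pre(a)$ of literals, a consistent set $\mathit{Eff}(a)$ of $F$-literals, and a set $N(a)$ of non-zero vectors in $\mathbb Z^V$ with disjoint supports, its numerical effects. If one of these is negative at $X$, then $Pre(a)$ contains $X>0$.*

QNPs are the case where $C=V$ and all numerical effects have the form $+X$ or $-X$.

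**Definition 3** (Tame). *A linear QNP is tame if*

1. *every numerical effect and every test has at most two non-zero entries,*
2. *these entries are $\pm1$, and*
3. *no variable occurs both in a two-variable effect and in a two-variable test.*

### 3.2 Linear QNPs: Semantics

A state $s$ consists of a truth valuation of $F$ and a vector $x\in\mathbb R_{\ge0}^V$. Its *boolean state* $\bar s$ consists of the truth valuation and the signs of $c\cdot x$ for $c\in C$. An action $a$ is applicable when $Pre(a)$ holds. It updates the propositions as usual, and replaces $x$ by any non-negative vector
$$x'=x+\sum_{v\in N(a)}\lambda_v v,\qquad \lambda_v>0 .$$
The numbers $\lambda_v$ are the *amounts*. A trajectory is a sequence of such transitions that starts in a state satisfying $I$.

**Definition 4.** *For $\epsilon>0$, a trajectory is an $\epsilon$-trajectory if every amount, and the absolute value of every non-zero test value, is at least $\epsilon$. It is an integer trajectory if all values and amounts are integers.*

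Integer trajectories are $1$-trajectories. For QNPs, Bonet and Geffner (2020) also admit small positive values, and small decrements that end at zero. Adding $\epsilon$ to every positive value turns such a trajectory into one of ours with the same boolean states, so the two definitions give the same solutions.

### 3.3 Linear QNPs: Solutions

A *controller* $\pi$ has finitely many memory states, one of them initial. It is given by a partial function that maps a memory state and a boolean state to an action and a new memory state. It is *stuck* when this function is undefined or selects an inapplicable action.

**Definition 5** (Solution). *A controller $\pi$ solves $Q$ if it gets stuck on no goal-free trajectory that it induces, and for no $\epsilon>0$ does it induce an infinite goal-free $\epsilon$-trajectory. It solves $Q$ over the integers if the same holds with integer trajectories only.*

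**Example.** A worker takes items from a store $X$ onto a tray $Y$, serves some, and returns the rest. Let $I=\{\neg p,X>0,Y=0\}$ and $G=\{X=0,Y=0\}$. The actions, written as preconditions followed by effects, are
$$\mathit{take}=\langle \neg p,X>0,Y=0;\ p,\,-X+Y\rangle,$$
$$\mathit{serve}=\langle p,Y>0;\ \neg p,\,-Y\rangle,\qquad \mathit{return}=\langle \neg p,Y>0;\ X-Y\rangle .$$
Exactly one action is applicable in each reachable non-goal state. The sum $X+Y$ never grows, and it drops by at least $\epsilon$ with each *serve*. Eventually only *return* could be applied, and it lowers $Y$. The problem is thus solvable. If the transfers are replaced by independent increments and decrements, the three actions can repeat forever, and the resulting QNP has no solution. ∎

## 4. Traces and Termination

A *sign vector* assigns a sign to each test, with no variable negative. A *letter* is a triple $(\gamma,a,\gamma')$ made of an action and two sign vectors. The *trace* of a trajectory is its sequence of letters. Words are non-empty.

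A *realization* of a word $w=(\gamma_1,a_1,\gamma'_1)\cdots(\gamma_\ell,a_\ell,\gamma'_\ell)$ consists of vectors $x_0,\dots,x_\ell$ and amounts $\lambda_{t,v}>0$ such that
$$x_t=x_{t-1}+\sum_{v\in N(a_t)}\lambda_{t,v}v,$$
the vector $x_{t-1}$ has signs $\gamma_t$, and $x_t$ has signs $\gamma_t'$. Realizations of infinite words are defined likewise. A finite word is *feasible* if it has a realization.

These conditions are homogeneous linear equations and strict inequalities with integer coefficients. A *weak realization* satisfies them with the strict inequalities relaxed. Let $R_w$ and $\bar R_w$ be the sets of pairs $(x_0,x_\ell)$ given by realizations and by weak realizations, respectively. We use three facts.

- **(L1)** $R_{uw}$ is the composition of $R_u$ and $R_w$.
- **(L2)** If $w$ is feasible, then $\bar R_w$ is a rational polyhedral cone and $R_w$ is its relative interior. Indeed, the realizations form the relative interior of the cone of weak realizations, and linear maps commute with relative interiors (Rockafellar, 1970, Theorem 6.6).
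- **(L3)** A solvable finite system of rational linear equations and inequalities, strict or not, has a rational solution. In particular, by scaling, each feasible word has an integer realization.

**Definition 6.** *A word $w$ is ranked if there is an integer linear form $\varphi$ with $\varphi(x)\ge0$ and $\varphi(x')<\varphi(x)$ for all $(x,x')\in R_w$.*

Infeasible words are ranked vacuously. The next theorem shows that, for a loop whose relation is idempotent, a linear ranking is the only possible reason for termination, however the loop is entered.

**Theorem 7** (Loops). *Let $w$ be a feasible word with $R_{ww}=R_w$. The following are equivalent:*

1. *$w$ is not ranked,*
2. *there are rational vectors $p,d$ with $(p,p+d)\in R_w$ and $(d,d)\in\bar R_w$,*
3. *for every word $u$ such that $uw$ is feasible, $uw^\omega$ has an integer realization.*

*Proof.* Write $R=R_w$ and $\bar R=\bar R_w$. The relation $R$ is transitive. Moreover, for $(x,x')\in R$ and any $j\ge1$ there is a *subdivision* $x=y_0,y_1,\dots,y_j=x'$ with all $(y_{t-1},y_t)\in R$.

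**(1 ⇒ 2)** By (L2), the set $D=\{x'-x:(x,x')\in R\}$ is the relative interior of a rational polyhedral cone. Hence there are integer matrices such that
$$D=\{d:Ad>0,\ Bd=0\},\qquad \bar R=\{(x,x'):Mx+M'x'\ge0\}.$$
Suppose that 2 fails. By (L3), the system $Ad>0$, $Bd=0$, $(M+M')d\ge0$ has no solution. Motzkin's transposition theorem (Schrijver, 1986) gives integer row vectors $\alpha,\beta,\theta$ with $\alpha,\theta\ge0$, $\alpha\neq0$, and
$$\alpha A+\beta B+\theta(M+M')=0 .$$
The form $\varphi=\theta(M+M')$ is negative on $D$, so it decreases along $R$.

Take $(x,x')\in R$, and add up the inequalities $\theta My_{t-1}+\theta M'y_t\ge0$ along a subdivision:
$$0\le\theta Mx+\theta M'x'+\sum_{t=1}^{j-1}\varphi(y_t)\le\theta Mx+\theta M'x'+(j-1)\varphi(x).$$
Since $j$ is arbitrary, $\varphi(x)\ge0$. Thus $w$ is ranked.

**(2 ⇒ 3)** We first show that for each rational $y$ in the domain of $R$ there is a rational $q$ with
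$$(y,q)\in\bar R\quad\text{and}\quad(q,q)\in\bar R. \tag{1}$$
Pick $(y,y')\in R$, subdivide it into $j$ steps, and let $q_j=(y_1+\dots+y_j)/j$. Transitivity and convexity give $(y,q_j)\in R$. Averaging the $j$ steps gives $(q_j-(y'-y)/j,\ q_j)\in R$. The set
$$\{g:\ (y,q)\in\bar R\text{ and }(q-g,q)\in\bar R\text{ for some }q\}$$
is a projection of a polyhedron, so it is closed. It contains $(y'-y)/j$ for every $j$, and hence it contains $0$. With (L3), this proves (1).

Now take a rational realization of $uw$, and let $y^*$ be its vector after $u$. The domain of $R$ is the relative interior of a cone, and it contains $y^*$ and $p$. It therefore contains $y=y^*-\delta p$ for a small rational $\delta>0$. Choose $q$ as in (1), and consider the sequence
$$y^*,\quad q+\delta(p+d),\quad q+\delta(p+2d),\quad\dots$$
Its first consecutive pair is $(y,q)+\delta(p,p+d)$. The later ones are
$$(q,q)+\delta(p,p+d)+t\delta(d,d),\qquad t\ge1 .$$
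Fix a rational realization of $w$ for $(p,p+d)$, and rational weak realizations for $(y,q)$, $(q,q)$ and $(d,d)$. The same combinations of these four are realizations of $w$, because the strict one has a positive coefficient. They all share a common denominator. Appending them to the realization of $u$, and scaling, gives an integer realization of $uw^\omega$.

**(3 ⇒ 1)** Take $u=w$. A ranking form would give an infinite decreasing sequence of non-negative integers. ∎

## 5. Checking Termination with a Monitor

**Definition 8** (Summary). *A summary of $Q$ is a finite semigroup $S$ with a surjective morphism $\mu$ from words to $S$ such that $\mu(w)$ determines $R_w$.*

An element of $S$ is feasible, or ranked, if its words are. Let $S^1$ be $S$ with a new identity $1$. Write $m\preceq m'$ if $m\in S^1m'S^1$. Write $m\sim m'$ if this holds in both directions, and $m\prec m'$ if it holds in this direction only.

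The *depth* of $m$ is the largest $r\ge 0$ for which there are idempotents $e_1\succ\dots\succ e_r\succeq m$. The *height* of $S$ is the largest depth of an element. Note that $m\preceq m'$ implies that $m$ is at least as deep as $m'$.

We need two standard facts about finite semigroups (Pin, 1986; Jecker, 2021).

- **(G1)** If $e\sim f$ are idempotents, then $e=gg'$ and $f=g'g$ for some $g,g'\in S$.
- **(G2)** If $e_1\succ\dots\succ e_r$ are idempotents, there are distinct $f_1,\dots,f_r\in S$ with $f_if_j=f_{\max(i,j)}$ for all $i,j$.

Let $h$ be at least the height of $S$. The *monitor* has registers $m_1,\dots,m_h\in S^1$, all initially $1$. On reading a letter $\sigma$, it does the following for each level $r$:

1. It replaces $m_r$ by $m_r\mu(\sigma)$.
2. If $m_r$ now has depth at least $r$, then level $r$ *fires*. The firing is *good* if $m_r\sim e$ for some ranked idempotent $e$.
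3. If level $r$ fired, it resets $m_r$ to $1$.

The monitor *accepts* an infinite word if the highest level that fires infinitely often has infinitely many good firings.

**Theorem 9** (Monitor). *An infinite word that the monitor accepts has no integer realization. An ultimately periodic word that it rejects, and whose prefixes are all feasible, has one.*

*Proof.* First, if $e\sim f$ are idempotents and $e$ is not ranked, then $f$ is not ranked either. By (G1), there are words with $\mu(uu')=e$ and $\mu(u'u)=f$. By Theorem 7, $(uu')^\omega$ has an integer realization. So does its suffix $(u'u)^\omega$, and hence $u'u$ is not ranked.

By Ramsey's theorem, every infinite word can be written as $\tau=uw_1w_2\cdots$, where all $\mu(w_i)$ equal the same idempotent $e$. We claim that, for any such factorization, the monitor accepts $\tau$ iff $e$ is ranked.

Let $r\ge1$ be the depth of $e$. Call *block* the word that a register reads between two resets. A block that includes a whole $w_i$ has a value $\preceq e$, and so has depth at least $r$. Hence level $r$ fires infinitely often.

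A block that starts after $u$ is a factor of some $w_i\cdots w_j$. Its value $m$ satisfies $e\preceq m$, so its depth is at most $r$. Hence no level above $r$ fires infinitely often.

If such a block makes level $r$ fire, there are idempotents $e_1\succ\dots\succ e_r\succeq m\succeq e$. As $e$ has depth exactly $r$, we must have $e_r\sim m\sim e$. By the first paragraph, the firing is good iff $e$ is ranked. This proves the claim.

If $\tau$ is accepted, an integer realization would make the ranking form of $e$ decrease forever through non-negative integers, which is impossible. If $\tau$ is ultimately periodic, write it as $uw^\omega$ with $\mu(w)$ idempotent. If it is rejected, then $w$ is not ranked, and Theorem 7 applies because $uw$ is feasible. ∎

The monitor turns $Q$ into a finite game $\mathcal G$ between the planner and the environment. A position is a tuple $(\bar s,m_0,m_1,\dots,m_h)$. Here $\bar s$ is a truth valuation with a sign vector, and $m_0$ is an extra register that is never reset. The initial position is $(I,1,\dots,1)$.

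The planner wins at a position if $\bar s$ satisfies $G$ or $m_0$ is an infeasible element of $S$. Otherwise the planner picks an applicable action $a$, and loses if there is none. The environment then picks any sign vector $\gamma'$. The boolean state is updated, and all registers read $(\gamma,a,\gamma')$, where $\gamma$ is the old sign vector. The planner wins an infinite play if the monitor accepts it.

This is a parity game. Give a move priority $1$ if no level fires. If the highest level that fires is $r$, give it priority $2r+2$ when that firing is good, and $2r+1$ otherwise. The monitor accepts iff the largest priority seen infinitely often is even. Hence one of the players has a memoryless winning strategy (Emerson & Jutla, 1991).

**Theorem 10** (Soundness and Completeness of $\mathcal G$). *Let $Q$ have a summary. Each finite-memory winning strategy of the planner in $\mathcal G$ yields a controller that solves $Q$ over the integers. If the environment wins $\mathcal G$, no controller solves $Q$ over the integers.*

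*Proof.* The controller stores the position, the last action, and the memory of the strategy. It treats the observed signs as the moves of the environment. Traces of trajectories are feasible, so $m_0$ never becomes infeasible, and the controller is not stuck before the goal. An infinite goal-free integer trajectory would give an infinite play that the monitor accepts, against Theorem 9.

Now fix a memoryless winning strategy of the environment, and let any controller play against it. The play never meets the goal, and all its prefixes are feasible. If the controller gets stuck, it also gets stuck on an integer trajectory, by (L3). Otherwise the play is infinite and rejected. It is ultimately periodic, since there are finitely many positions and memory states. By Theorem 9, it is the trace of an infinite goal-free integer trajectory induced by the controller. ∎

## 6. Properties of Tame Problems

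Let $Q$ be tame, with $k$ numerical variables. Let $V_1$ contain the variables that occur in two-variable effects, and let $V_2$ contain the others. By condition 3 of Definition 3, the constraints on a realization split into a part over $V_1$ and a part over $V_2$. In a feasible word, the constraints from tests $-X$ and $\pm(X+Y)$ follow from those on $X$ and $Y$, and we omit them. For a feasible word $w$ of length $\ell$, we describe each part by a graph.

**The order graph.** Over $V_2$, each constraint compares two values, or compares a value with zero, and the amounts are differences of consecutive values. The graph has a node $(X,t)$ for each $X\in V_2\cup\{0\}$ and $0\le t\le\ell$, where $(0,t)$ stands for the constant $0$. There is an arc $\nu\to\nu'$ for each constraint $\nu>\nu'$, and there are arcs in both directions for each equality. The equalities include those between consecutive copies of $0$. Every node has a path to the copies of $0$. The *ports at time $t$* are the nodes $(X,t)$.

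**The flow graph.** Over $V_1$, give step $t$ its own copies $x_t^-$ and $x_t^+$ of $x_{t-1}$ and $x_t$, and delete the entries that its letter declares to be zero. Let $z$ list the remaining entries and the amounts. These must be positive in a realization, and non-negative in a weak one. For $X\in V_1$, consider the linear forms
$$x_t^-[X]+\sum_v\lambda_{t,v}v[X]-x_t^+[X]\qquad(1\le t\le\ell), \tag{2}$$
$$x_t^+[X]-x_{t+1}^-[X]\qquad(0\le t\le\ell), \tag{3}$$
where $x_0^+=x_{\ell+1}^-=0$. Let $Hz$ list their values. The constraints say that all of them vanish, except for the forms (3) at times $0$ and $\ell$, which give $-x_0$ and $x_\ell$.

Each column of $H$ has one or two non-zero entries, and these are $\pm1$. The nodes of the graph are the vectors $0$ and $\pm\mathbf e_i$, where $\mathbf e_i$ is the unit vector of row $i$. Write each column as a difference $\nu'-\nu$ of nodes, and give it the two arcs $\nu\to\nu'$ and $-\nu'\to-\nu$. For both arcs, head minus tail equals the column. This is the usual double cover of a bidirected graph (cf. Tutte, 1967).

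The ports at time $t$ are the nodes $\pm\mathbf e_i$ of the forms (3) at time $t$, together with a copy of the node $0$. Consecutive copies of $0$ are joined in both directions, and we treat them as one node.

Together, the two graphs have $n\le2k+2$ ports at each time. The ports at times $0$ and $\ell$ are the *outer* nodes. The *diagram* of $w$ is the reflexive reachability relation on the outer nodes.

**Theorem 11.** *The diagram of a feasible word $w$ determines $R_w$ and $\bar R_w$. Linear systems whose projections are these two sets can be computed from the diagram in polynomial time.*

*Proof.* Over $V_2$, a weak realization gives the value $0$ to the copies of $0$, and it satisfies $\nu\ge\nu'$ whenever $\nu$ reaches $\nu'$. Conversely, values on the outer nodes with these properties extend to a weak realization: give each node the largest value of an outer node that it reaches. This describes the part of $\bar R_w$ over $V_2$.

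Its relative interior is obtained by making strict each inequality whose converse is not in the diagram. These inequalities can all be strict at once. To see this, give each outer node the number of outer nodes that it reaches, minus the same number for $0$.

Over $V_1$, we claim that the vectors $Hz$ of weak realizations form the cone generated by the differences $\nu'-\nu$, where $\nu$ and $\nu'$ are outer nodes and $\nu$ reaches $\nu'$. Each such difference is obtained by adding up the columns along a path.

For the converse, put a flow $z_j$ on both arcs of each column $j$. The net inflow is $(Hz)_i$ at $\mathbf e_i$ and $-(Hz)_i$ at $-\mathbf e_i$. The flow is thus conserved at all nodes that are not outer, and it decomposes into cycles and paths between outer nodes. The sum over all arcs of flow times head minus tail is $2Hz$. Cycles contribute nothing to this sum, and a path from $\nu$ to $\nu'$ contributes a non-negative multiple of $\nu'-\nu$. This proves the claim.

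The relative interior of this cone consists of the combinations of its generators in which all coefficients are positive. By (L2), $R_w$ is the product of the two relative interiors. ∎

The graphs of $uw$ are obtained by gluing the last ports of $u$ to the first ports of $w$. So diagrams can be multiplied: glue them, take the transitive closure, and drop the middle layer.

Let $\mu(w)$ be the diagram of $w$ if $w$ is feasible, and a zero element $\bot$ otherwise. By (L1) and Theorem 11, $\mu(u)$ and $\mu(w)$ determine whether $uw$ is feasible, and hence they determine $\mu(uw)$. The image $S$ of $\mu$ is therefore a summary. Its elements take $O(k^2)$ bits. Products and images of letters are computed in polynomial time, using linear programming to test feasibility.

To bound the height of $S$, we use a theorem of Jecker (2021, Theorem 2): if $A_1,\dots,A_L$ are distinct $n\times n$ Boolean matrices with $A_iA_j=A_{\max(i,j)}$ for all $i,j$, then $L\le(n^2+n+2)/2$.

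**Theorem 12.** *The height of $S$ is at most $7n^4$.*

*Proof.* By (G2), it suffices to bound the length of a sequence of distinct elements with $f_if_j=f_{\max(i,j)}$. Only the last one can be $\bot$, and we discard it if so.

View a diagram $f$ as four $n\times n$ Boolean matrices $f^{00},f^{01},f^{10},f^{11}$, where $0$ and $1$ denote the first and the last ports. With $K=(e^{11}\cup f^{00})^*$, gluing gives
$$(ef)^{00}\supseteq e^{00},\qquad(ef)^{11}\supseteq f^{11},$$
$$(ef)^{01}=e^{01}Kf^{01},\qquad(ef)^{10}=f^{10}Ke^{10}.$$
The two inclusions show that $f_i^{00}$ and $f_i^{11}$ can only grow with $i$. The sequence thus splits into at most $2n^2$ intervals on which both are constant.

On such an interval, $K$ is the same for all products. Put $A_i=f_i^{01}K$ and $B_i=f_i^{10}K$. Then $A_iA_j=A_{\max(i,j)}$ and $B_iB_j=B_{\max(i,j)}$. Neither sequence returns to a value that it has left: if $A_i=A_j$ and $i<l<j$, then $A_l=A_lA_i=A_lA_j=A_j$. By Jecker's theorem, each of the two sequences changes at most $(n^2+n)/2$ times.

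If $i<j$ and $A_i=A_j$, then
$$f_j^{01}=(f_jf_i)^{01}=A_jf_i^{01}=A_if_i^{01}=f_i^{01}.$$
Likewise, $B_i=B_j$ gives $f_j^{10}=(f_if_j)^{10}=B_jf_i^{10}=B_if_i^{10}=f_i^{10}$. Consecutive elements of the interval must therefore differ in $A$ or in $B$. The interval has at most $n^2+n+1\le3n^2$ elements, and the height is at most $6n^4+1$. ∎

The same graphs show that real values add nothing in the tame case.

**Theorem 13.** *A controller solves a tame problem iff it solves it over the integers.*

*Proof.* Integer trajectories are $1$-trajectories, and finite trajectories are covered by (L3). It remains to turn an infinite $\epsilon$-trajectory into an integer trajectory with the same trace. Scale it so that $\epsilon=1$.

Over $V_2$, round every value down. Equalities are preserved. So are the strict inequalities, since their two sides differ by at least $1$.

Over $V_1$, take the flow from the proof of Theorem 11. It is at least $1$ on the arcs of every column. For each finite prefix, merging the outer nodes gives a circulation. By the integrality of circulations (Schrijver, 1986), the flow on each arc can be rounded up or down so that it remains conserved at all nodes that are not outer.

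Each prefix has finitely many such roundings, and they restrict to roundings of the shorter prefixes. König's lemma gives a rounding of the whole infinite flow. Let $z'_j$ be the sum of the rounded flows on the two arcs of column $j$. It is a positive integer. The entry $(Hz')_i$ is the net inflow at $\mathbf e_i$ minus that at $-\mathbf e_i$, so it vanishes for all forms other than (3) at time $0$. Thus $z'$ is an integer realization of the trace. ∎

## 7. First Reduction: Tame Problems into FOND Problems

We now encode the game $\mathcal G$ as an ordinary QNP, using the summary of Section 6 and $h=7n^4$. A position takes polynomially many bits.

A move of $\mathcal G$, with its firings, can be computed in polynomial space. Membership in $S$ is tested by guessing a word letter by letter and storing only its value. The relation $m\preceq m'$ is tested by guessing two elements of $S^1$, and depth at least $r$ is tested by guessing $r$ idempotents. Whether a feasible idempotent is ranked is decided by linear programming, using Theorem 11 and condition 2 of Theorem 7. The guesses are removed by Savitch's theorem. Finally, a polynomial-space Turing machine can be simulated by polynomially many deterministic STRIPS actions (Bylander, 1994).

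**Definition 14** (Reduction). *For a tame problem $Q$, the QNP $Q'$ has numerical variables $W,Z_1,\dots,Z_h$, all initially positive. Its propositions encode a position of $\mathcal G$, a program counter, and a work tape. It starts at the initial position and repeats the following round:*

1. *If the planner has won at the position, the goal is reached. Otherwise an applicable action of $Q$ is selected.*
2. *A sign vector is read bit by bit. Each bit is produced by applying $W{\uparrow}$, then $W{\downarrow}$, and testing $W=0$. Every bit string of the appropriate length encodes a sign vector, and every sign vector has a code.*
3. *The next position and the firings are computed by deterministic propositional actions.*
4. *If some level fired, let $r$ be the highest one. The variables $Z_1,\dots,Z_{r-1}$ are incremented, and $Z_r$ is decremented if its firing was good. If $Z_r$ becomes zero, the goal is reached.*

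*Apart from the selection in step 1, exactly one action is applicable at each non-goal point.*

**Theorem 15** (Reduction of Tame Problems to FOND). *A tame linear QNP $Q$ can be mapped in polynomial time into a FOND problem $P$ such that the following are equivalent:*

1. *some finite-state controller solves $Q$,*
2. *some finite-state controller solves $Q$ over the integers,*
3. *$P$ has a strong cyclic solution.*

*Each strong cyclic solution of $P$ yields a controller that solves $Q$. Conversely, FOND problems reduce in polynomial time to tame problems. Plan existence for tame problems, with finite-state controllers as solutions, is EXP-complete.*

*Proof.* The QNP $Q'$ is built in polynomial time. Let $P$ be its translation under Theorem 1. Statements 1 and 2 are equivalent by Theorem 13.

Each goal-free boolean path of $Q'$ follows a play of $\mathcal G$. Each play is followed by a path on which all $Z_r$ stay positive. Consider an infinite goal-free path, and let $r$ be the highest level that fires infinitely often on it.

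The variable $W$ is incremented before each of its decrements. The variables $Z_j$ with $j<r$ are incremented infinitely often, and those with $j>r$ are decremented finitely often. The variable $Z_r$ is incremented finitely often, and it is decremented infinitely often iff level $r$ has infinitely many good firings. Hence the path is terminating iff the monitor accepts the play.

**(2 ⇒ 3)** By Theorem 10 and determinacy, the planner has a memoryless winning strategy in $\mathcal G$. Using it in step 1 defines a memoryless policy for $Q'$. This policy is never stuck before the goal, and its infinite goal-free paths are terminating. It solves $Q'$, so $P$ has a strong cyclic solution.

**(3 ⇒ 2)** A strong cyclic solution of $P$ gives a controller that solves $Q'$. Feed this controller the codes of the moves of the environment, and the outcome $Z_r>0$ after each decrement of $Z_r$. Its selections in step 1 form a finite-memory strategy in $\mathcal G$. The strategy always has a move when one is needed, and its infinite plays are accepted because their paths are terminating. By Theorem 10, it yields a controller that solves $Q$ over the integers. By Theorem 13, this controller solves $Q$.

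QNPs are tame, and for them controllers and memoryless policies solve the same problems. The converse reduction is thus the one in Theorem 1. EXP-completeness follows from that of FOND planning. ∎

## 8. Second Reduction: Counter Machines into Linear QNPs

We show next that each condition in Definition 3 is needed.

**Definition 16** (Signature). *A signature is a pair $(E,T)$ of sets of tuples of positive integers, where each tuple has greatest common divisor $1$ and both sets contain $(1)$. A linear QNP is over $(E,T)$ if the absolute values of the non-zero entries of each effect form, in some order, a tuple in $E$, and those of each test form a tuple in $T$.*

As in QNPs, a signature lets each variable move in either direction.

**Theorem 17** (Classification). *Let $(E,T)$ be a signature. If $E$ and $T$ are subsets of $\{(1),(1,1)\}$ and at most one of them contains $(1,1)$, then plan existence over $(E,T)$, with finite-state controllers as solutions, is EXP-complete. Otherwise it is undecidable. The same holds over the integers.*

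*Proof.* In the first case the problems are tame and include all QNPs, so Theorem 15 applies. In the remaining cases we simulate two-counter machines, whose halting problem is undecidable (Minsky, 1967).

**Scripts.** A *script* is a fixed sequence of effects and of *requirements*, which are literals and are written in brackets. It is executed with a propositional program counter. Each effect implicitly requires the variables that it lowers to be positive. If a requirement fails, the goal is reached.

A script may use scratch variables, which it requires to be zero at its start and at its end. The runs that pass all requirements define a relation between old and new values. Reversing the sequence and negating the effects defines the inverse relation, within the same signature.

Any subtuple of a tuple in the signature can be used in scripts. For a test, put the unwanted entries on scratch variables that stay zero. For an effect, put them as increments on scratch variables, which are then decremented and required to be zero.

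We build two scripts on variables $B$ and $U$, with scratch variables $Y$ and $Y'$, for fixed positive rationals $\kappa$ and $\rho\ne1$:

- *Open* first requires $B=U=0$, and can produce exactly the values with $U=\kappa B>0$.
- *Up* multiplies a positive $U$ by $\rho$.

*Case 1: $E$ has a tuple other than $(1)$ and $(1,1)$.* Choose two of its entries $r_1,r_2$, distinct if possible. *Open* applies the effect $r_1B+r_2U$. If $r_1\ne r_2$, then *Up* is
$$-r_1U+r_2Y;\quad[U=0];\quad-r_1Y+r_2U;\quad[Y=0],$$
with $\rho=(r_2/r_1)^2$. Otherwise the tuple consists of three or more ones, and *Up* is
$$-U+Y+Y';\quad[U=0];\quad-Y+U;\quad-Y'+U;\quad[Y=0];\quad[Y'=0],$$
with $\rho=2$.

*Case 2: $T$ has a tuple other than $(1)$ and $(1,1)$.* Choose $r_1,r_2$ in the same way. *Open* continues with $+B;\ +U;\ [r_2B-r_1U=0]$. If $r_1\ne r_2$, then *Up* is
$$+Y;\quad[r_1Y-r_2U=0];\quad-U;\quad[U=0];\quad+U;\quad[r_1U-r_2Y=0];\quad-Y;\quad[Y=0],$$
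with $\rho=(r_2/r_1)^2$. Otherwise, with $\rho=2$, it is
$$+Y;\quad+Y';\quad[Y-U=0];\quad[Y'-U=0];\quad+U;\quad[U-Y-Y'=0],$$
followed by $-Y;\ -Y';\ [Y=0];\ [Y'=0]$.

*Case 3: both $E$ and $T$ contain $(1,1)$.* *Open* applies the effect $B+U$. With $\rho=2$, *Up* is
$$+Y;\quad[Y-U=0];\quad-Y+U;\quad[Y=0].$$

Let *Close* and *Down* be the inverses of *Open* and *Up*.

**Counters.** We represent three integer counters $c_1,c_2,c_3$ by pairs of variables with $U_i=\kappa\rho^{c_i}B_i>0$. *Open* initializes a counter to zero, and *Up* and *Down* add and subtract one. *Close* followed by *Open* is a zero check: it can be passed iff $c_i=0$, and it leaves $c_i=0$.

The counter $c_3$ is auxiliary, and is zero between instructions. To check that $c_i>0$ for $i\in\{1,2\}$, move one unit from $c_i$ to $c_3$ one or more times, and apply the zero check to $c_i$. Then move one unit back one or more times, and apply the zero check to $c_3$. This can be passed iff $c_i>0$, and it restores both counters.

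**The problem.** Initially all variables are zero, except for a clock $Z$ that occurs in no other test than $Z$ itself. The problem opens the three counters and follows the program of the machine.

The environment chooses the branch of each conditional instruction, and that choice is then checked as above. It also chooses when each repetition stops. Every choice is made by $+W;\ -W$ and a branch on $W=0$. The clock is decremented in each instruction and in each repetition, and the goal is reached if it becomes zero. At the halting instruction no action is applicable. At every other non-goal point, exactly one is.

Because of the clock, there is no infinite goal-free $\epsilon$-trajectory. The problem is thus solvable iff no goal-free trajectory reaches the halting instruction. Such a trajectory passes all checks, so it follows the true run of the machine.

Conversely, if the machine halts, its run gives such a trajectory when $Z$ starts large enough. By (L3), it also gives an integer one. Under either semantics, the problem is solvable iff the machine does not halt. ∎

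The planner has no choices in this construction. The undecidability therefore holds whatever memory policies are allowed to use.

## 9. Variations and Memory

Tameness served to obtain a small summary and to round real trajectories. Decidability over the integers needs less.

**Theorem 18.** *There is an algorithm that, given a linear QNP with finitely many distinct relations $R_w$, decides whether some finite-state controller solves it over the integers.*

*Proof.* Composition and equality of these relations are computable by eliminating quantifiers from linear systems. Closing the relations of the letters under composition thus terminates, and it produces a summary. Theorem 7 decides which idempotents are ranked. By Theorem 10, it remains to solve a finite parity game. ∎

Unlike QNPs, tame problems may require memory.

**Example.** Let $X$ and $Y$ be positive and $Y'$ be zero initially. The following script swaps $X$ and $Y$:
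$$-X+Y';\quad[X=0];\quad-Y+X;\quad[Y=0];\quad-Y'+Y;\quad[Y'=0].$$
The planner repeatedly chooses between the scripts
$$\alpha=(-X;\ [X>0];\ +Y;\ \text{swap})\qquad\text{and}\qquad\beta=(-Y;\ [Y>0];\ +X;\ \text{swap}),$$
and the goal is reached when a requirement fails.

The choice is always made in the same boolean state, so a memoryless policy repeats a single script. But $\alpha$ can map $(X,Y)=(2,1)$ to itself, and $\beta$ can map $(1,2)$ to itself. Hence there is no memoryless solution. A controller that alternates $\alpha$ and $\beta$ lowers $X$ by at least $2\epsilon$ in each double round, and it solves the problem. ∎

## 10. Related Work

QNPs are due to Srivastava et al. (2011). Theorem 15 extends the equivalence of Bonet and Geffner (2020), and it uses their two translations. Later work has provided a native QNP solver (Zeng, Liang, & Liu, 2022) and a model with explicit fairness assumptions that subsumes QNPs (Rodriguez, Bonet, Sardina, & Geffner, 2022). Neither relates the values of different variables. We know of no earlier treatment of two-variable effects in QNPs, or of the classification in Theorem 17.

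The closest results come from verification. Bertrand, Dewaskar, Genest, Gimbert, and Godbole (2019) prove that controlling an arbitrarily large population of identical agents is EXP-complete. They use a parity game that stores polynomially many transfer graphs. Their moves correspond to effects $-X+Y$. They have no counterpart of the effects $X+Y$ and $-X-Y$, which create and check equalities between quantities.

Exibard, Filiot, and Khalimov (2021) solve in exponential time one-sided games with registers over $(\mathbb N,\le)$, where the full order of the registers is known. The case of Theorem 15 with comparisons alone is close to their result. Both papers replace realizability by an $\omega$-regular condition and then exploit finite memory, and Theorem 10 follows that plan.

The analysis of termination through idempotents and Ramsey's theorem comes from the size-change principle (Lee, Jones, & Ben-Amram, 2001). Linear rankings were known to suffice for idempotent monotonicity constraints (Codish, Lagoon, & Stuckey, 2005). Theorem 7 is a statement of this kind for the relations of arbitrary linear QNPs. Its use of duality follows Podelski and Rybalchenko (2004), and its pair $(p,d)$ is a simple geometric non-termination argument in the sense of Leike and Heizmann (2018).

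Deterministic automata have been built from the ideal structure of a semigroup by Colcombet (2011). Our monitor needs only as many registers as the longest chain of idempotents, which allows us to use the bound of Jecker (2021).

## 11. Conclusions

The polynomial equivalence between QNPs and FOND problems extends to problems with two-variable effects and comparisons that have unit coefficients, as long as the two are applied to separate variables and solutions are finite-state controllers. Exactly three signatures are decidable, and all three have the complexity of FOND planning.

Some questions remain. The reduction simulates a polynomial-space machine, so a more direct encoding would be needed in practice. We have not treated policies with unbounded memory for tame problems. Nor have we classified languages that restrict the signs of the coefficients, such as one whose only two-variable effects are exchanges at fixed unequal rates.
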